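\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Counting Proof that Complete Bipartite Payment Networks
with Several Centers Are Unstable under Free Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Bipartite Payment Networks under Free Fees}
\institute{}
\maketitle

\begin{abstract}
In a payment network, nodes pay to open channels and earn fees by
forwarding the payments of others. Avarikioti, Scheuner and Wattenhofer
modeled this as a creation game in which every node sends $k$ payments to
every other node. Their theorem states that a complete bipartite graph with
at least two nodes on each side is not a pure Nash equilibrium when the
nodes choose their own nonnegative fees.

We give a short, self-contained proof. By undercutting, each of two
different nodes could collect almost the whole price of an indirect payment,
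but that price is paid only once. The resulting inequality gives every node
two neighbors that forward to it for free, and then any single channel can
be left out. The proof needs no analysis of the game with fixed fees. It
holds for every $k\ge1$, every tie-breaking rule, and every choice of who
opens the channels.
\end{abstract}

\section{Introduction}

Payment channels let two parties transact without recording each payment on
a blockchain. In a network of channels, such as Lightning~\cite{lightning},
a payment can also travel along a path whose intermediate nodes charge for
the service. Opening a channel costs a blockchain fee, so a rational node
opens one only if it earns or saves enough in return.

Avarikioti, Scheuner and Wattenhofer~\cite{asw} asked which networks are
stable under these incentives. They found that complete bipartite graphs can
be equilibria when all nodes must charge the same fixed fee. Their Theorem~1
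says that, with at least two nodes on each side, this is no longer possible
when the nodes choose their fees.

Their proof has two parts. The first characterizes the equilibrium fees for
$k>2$, by a case distinction in which nodes open new channels, raise fees or
lower fees \cite[Lemma~3]{asw}. The second is a lower bound on the fixed
fee, taken from an analysis of four families of deviations with ten corner
cases \cite[Sect.~3.5]{asw}. That bound concerns a fee common to all
channels, whereas the characterization only provides two free routes for
each indirect payment and leaves the other fees arbitrary.

\subsubsection{Our Contributions.}
We prove the theorem without either part. One counting inequality replaces
the case distinction (Lemma~\ref{lem:count}). One deviation, in which a node
leaves out a single channel and still sends all its payments for free,
replaces the lower bound (Theorem~\ref{thm:main}). We never consider a new
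channel, and we never compute how traffic is divided among routes.

The argument handles unequal fees directly. It covers all $k\ge1$ and all
tie-breaking rules, and the channels need not be opened by the smaller side.
As in~\cite{asw}, strategies are pure and both sides have at least two
nodes, so the star is excluded.

\section{Model}

We use the game of~\cite{asw}. That paper writes out the cost function only
for a common fee, so we spell it out here for individual fees.

\paragraph{Capital \& fees.}
There are $N$ nodes. Any node may open a channel to another node by paying
the blockchain fee $F_B>0$. Channels work in both directions and have
unlimited capital. A node $u$ charges a fee $f_u(t)\ge0$ of its choice for
forwarding a payment to its neighbor $t$. Two more restrictive ways of
setting fees are treated in Subsection~\ref{subsec:other}.

\paragraph{Information \& time.}
The nodes have full information and choose their channels and fees
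simultaneously. Afterwards, every node sends $k\ge1$ payments to every other
node.

\paragraph{Notation.}
We write $u\sim t$ if $u$ and $t$ share a channel. A payment $p$ has a
sender $s(p)$ and a receiver $t(p)$. It is \emph{indirect} if these two nodes
share no channel, and $I$ denotes the set of indirect payments. A
\emph{route} is a simple path $(v_0,\dots,v_\ell)$ from the sender to the
receiver. On this route the sender pays $f_{v_i}(v_{i+1})$ to each
intermediate node $v_i$, $0<i<\ell$. In particular, direct payments are free.

A payment takes a cheapest route if some route costs less than $F_B$.
Otherwise it is executed on-chain for $F_B$. We call the amount paid the
\emph{price} $\pi(p)$. Ties may be broken by any rule, deterministic or
random. The \emph{revenue} $r_u\ge0$ is the expected total of the fees
that $u$ collects.

\paragraph{Cost Function.}
A node $u$ that opens $\mu_u$ channels has cost
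\[
  \mu_u\cdot F_B+\sum_{p:\,s(p)=u}\pi(p)-r_u .
\]
The middle term does not depend on the fees of $u$, because a sender is not
an intermediate node of its own routes. If all fees equal $f_0$, a route
with $\ell$ channels costs $(\ell-1)f_0$ and each intermediate node
earns $f_0$, as in~\cite{asw}.

\paragraph{Nash Equilibrium.}
A strategy combination is a (pure, weak) \emph{Nash equilibrium} if no node
can strictly lower its cost by changing its own strategy.

\section{Channel Creation Game}

Throughout this section the network is the complete bipartite graph
$K_{c,d}$ with $c,d\ge2$. We first let the nodes change only their fees,
and then only their channels.

\subsection{The fee game}

Call $v$ a \emph{free neighbor} of $t$ if $v\sim t$ and $f_v(t)=0$.

\begin{lemma}\label{lem:count}
Suppose that no node of $K_{c,d}$, $c,d\ge2$, can lower its cost by changing
only its fees. Then every node has revenue zero and at least two free
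neighbors.
\end{lemma}

\begin{proof}
For $u\sim t$, let
\[
  q(u,t)=\min\bigl(\{F_B\}\cup\{f_v(t): v\sim t,\ v\ne u\}\bigr)
\]
be the best offer that competes with $u$ for delivery to $t$. If $p$ is an
indirect payment from $s$ to $t$, then $(s,v,t)$ is a route for every
$v\sim t$. Hence $\pi(p)\le q(u,t)$.

Fix a node $u$ and $0<\lambda<1$, and let $u$ charge $\lambda q(u,t)$ towards
each neighbor $t$. Consider an indirect payment from $s$ to such a $t$ with
$q(u,t)>0$. The route $(s,u,t)$ now costs less than $q(u,t)$. The
blockchain costs at least $q(u,t)$, and so does every route whose last
intermediate node is not $u$. So $u$ collects $\lambda q(u,t)$ from this
payment. By assumption the change does not increase the revenue of $u$, and
letting $\lambda\to1$ gives
\begin{equation}\label{eq:undercut}
  r_u\ \ge \sum_{p\in I:\ t(p)\sim u} q(u,t(p)).
\end{equation}
Now sum over $u$. Every receiver has at least two neighbors, and all revenue
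comes out of the prices of indirect payments. Therefore
\begin{equation}\label{eq:count}
  \sum_u r_u\ \ge\ \sum_{p\in I}\ \sum_{u\sim t(p)} q(u,t(p))
  \ \ge\ 2\sum_{p\in I}\pi(p)\ \ge\ 2\sum_u r_u .
\end{equation}
All terms are nonnegative, so all of them are zero. Every node receives an
indirect payment, hence $q(u,t)=0$ whenever $u\sim t$. Since $F_B>0$, this
says that whichever neighbor $u$ of $t$ we exclude, a free neighbor of $t$
remains. \hfill\qed
\end{proof}

\subsection{Complete bipartite graph}

\begin{theorem}[{\cite[Theorem~1]{asw}}]\label{thm:main}
Let $c,d\ge2$ and $k\ge1$. If the nodes choose their own nonnegative fees,
then no strategy combination with network $K_{c,d}$ is a pure Nash
equilibrium.
\end{theorem}

\begin{proof}
Assume for contradiction that one is, so that Lemma~\ref{lem:count} applies.
Take any channel, say opened by $u$ to $t$, and let $u$ leave it out. Then
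$u$ still reaches every node for free:
\begin{itemize}
\item Every node $w\ne t$ on the side of $t$ is still adjacent to $u$.
\item Every node $v\ne u$ on the side of $u$ has a free neighbor $w\ne t$,
so the route $(u,w,v)$ is free.
\item The node $t$ has a free neighbor $v\ne u$. With $w$ chosen for this
$v$ as above, the route $(u,w,v,t)$ is free.
\end{itemize}
The new cost of $u$ is thus at most $(\mu_u-1)F_B$. Its old cost was at
least $\mu_uF_B$, because $r_u=0$. This is a contradiction. \hfill\qed
\end{proof}

No deviation above changes fees and channels together. So the theorem also
holds in the two-part form considered in \cite[Sect.~3.7]{asw}: if the fees
are an equilibrium on the fixed network $K_{c,d}$, then the network is not
stable at those fees.

\subsection{Other fee policies}\label{subsec:other}

The proof of Theorem~\ref{thm:main} is complete. We add that its conclusion
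holds under two other readings of a free fee policy.

\paragraph{One fee per node.}
Suppose each node must charge the same fee on all its channels. Then
$q(u,t)$ does not depend on $t$, so the deviation in Lemma~\ref{lem:count}
is allowed. Both proofs apply unchanged.

\paragraph{One fee per channel.}
Suppose that $2\le c\le d$ and that the $c$ \emph{centers} open all channels
to the $d$ \emph{outer nodes}, as in~\cite{asw}. Let the opener of a channel
set one fee for both directions, still collected by the forwarding node. A
center uses its own channels only as the first hop of its payments. Its
prices are therefore independent of its fees, and~\eqref{eq:undercut} holds
for every center.

Centers earn nothing from a payment between two centers $s$ and $v$. Indeed,
a route that pays a center a positive fee and has last intermediate node $w$
costs more than $(s,w,v)$. Thus~\eqref{eq:count} holds with $u$ ranging over
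the centers and $p$ over the payments between outer nodes. Consequently, the
centers have revenue zero, and every outer node has two channels of fee zero.

These $2d\ge N$ channels contain a cycle. A center on the cycle can leave out
one of its two cycle channels and go the other way around instead,
shortcutting any repeated nodes. None of its prices increases, so it saves at
least $F_B$.

\section{Related Work}

Network creation games go back to Fabrikant et al.~\cite{fabrikant}. The
closest work to ours is that of Avarikioti, Scheuner and
Wattenhofer~\cite{asw}. The model and the theorem are theirs, and so is the
insight that competition creates free routes, which cannot pay for redundant
channels. Leaving out one channel is among the deviations they evaluate for a
common fee. What we add is the count~\eqref{eq:count} and the direct passage
from it to a profitable deviation under unequal fees.

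Avarikioti, Heimbach, Wang and Wattenhofer~\cite{ride} and Avarikioti,
Lizurej, Michalak and Yeo~\cite{lcg} studied stable topologies in related
games. Both assume a fee common to all nodes, so they do not address
Theorem~\ref{thm:main}. Carotti et al.~\cite{carotti} simulated Lightning
nodes that copy and undercut other nodes. As in our model, a forwarding node
there earns the fee of its outgoing channel.

The undercutting argument is due to Bertrand~\cite{bertrand}.
Inequality~\eqref{eq:count} adapts the familiar observation that either of
two Bertrand competitors could take almost their joint profit. Price
competition on a given network was studied by Blume et al.~\cite{blume},
Chawla and Roughgarden~\cite{chawla}, and Choi et al.~\cite{choi}. In these
works the outcome depends on which nodes or edges cannot be bypassed. Goyal
and Vega-Redondo~\cite{goyal} studied link formation driven by the rents of
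intermediaries. Our proofs use no result from these papers.

\section{Conclusion}

The instability of $K_{c,d}$, $c,d\ge2$, under free fees follows from two
short observations. Each indirect payment can be claimed by two nodes but is
paid for once, so in equilibrium nobody earns anything and every node has two
free neighbors. The opener of any channel can then bypass it at no charge and
save the blockchain fee. The range of fixed fees for which the graph is
stable plays no role.

\end{document}
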